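# Polynomial-Time Online Learning of Stable Analytic Recurrent Networks with No Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral filtering learns a symmetric linear dynamical system at a cost independent of its hidden dimension and spectral gap. We prove a guarantee of this kind for systems with nonlinear hidden feedback. The comparators are recurrent networks of analytic units, connected through symmetric positive semidefinite linear systems, whose weights satisfy an $\ell_1$ small-gain condition. Their width and time constants are unrestricted. On arbitrary bounded data, one deterministic polynomial-time algorithm has regret $O(T^{1-c})$ against all of them. The small exponent $c>0$ and the implied constant depend only on a bound for the gains and the activations. For ReLU and other Lipschitz units, the same algorithm has regret $o(T)$. The proof combines an algebra of iterated filters, a matrix maximal inequality, and an online method for dominating many kernels by one.

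## BACKGROUND

### Field

This paper concerns improper online learning of nonlinear dynamical systems with hidden state and long memory.

### Background of the Problem

Hazan, Singh and Zhang [1] showed that the filters $(1-\alpha)\alpha^s$, $0\le\alpha\le1$, lie near a space of polylogarithmic dimension. They deduced an efficient predictor for symmetric linear dynamical systems (LDSs). Their disclosure also proposes passing the filter outputs to a neural network, and remarks that the method tolerates some nonlinear transitions. It gives no theorem for either extension. The question behind both is whether long memory remains cheap to learn when a nonlinearity sits inside the recurrence.

Later work covers more general linear systems [2, 3, 4]. The nonlinear guarantees of [5, 6] depend on an observer complexity, which involves the spectral gap and conditioning of a linear observer. Fading-memory arguments [7, 8] use a window that grows with the slowest time constant. The signature-kernel analysis of [9] needs small weights on a normalized time interval, and the bounds of [10] grow polynomially with sequence length. Kernel methods do learn norm-bounded feedforward networks of constant depth [11, 12].

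To our knowledge, no polynomial-time algorithm was known to have regret $T^{1-c}$, uniformly in width and time constants, even against leaky tanh networks with contractive weights.

## SUMMARY

The first result is such an algorithm (Theorem 1). Among its comparators are the networks

$$h_t=Ah_{t-1}+(I-A)\tanh(Wh_{t-1}+Bx_t+b),\qquad y_t^*=\langle c,h_t\rangle,\qquad h_0=0. \tag{1}$$

Here $A$ is any diagonal matrix with entries in $[0,1)$, and the rows of $W$ have $\ell_1$ norm at most a fixed $w<1$. The Euclidean row norms of $B$ and the norm $\|c\|_1$ are bounded. Different neurons may remember for one step, $\sqrt T$ steps or $T$ steps. The nonlinearity need not be a small perturbation.

The second result explains why learning is possible (Theorem 2). On any fixed bounded input sequence, the outputs of all these networks lie within root-mean-square distance $\varepsilon$ of one subspace of dimension $\mathrm{poly}(1/\varepsilon)$. This dimension does not depend on the length of the sequence.

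Two short propositions explain the form of the result. A single bank of linear filters followed by an arbitrary network needs $\Omega(T)$ filters to approximate the class uniformly. Without symmetry, Theorem 1 would give an unexpectedly fast algorithm for sparse parity with noise.

## DETAILED DESCRIPTION

### Definitions

A *signal* is a vector $f\in\mathbb R^T$, extended by zero to times $t\le0$, where $T\ge2$. Signals are multiplied pointwise, and $\mathbf 1$ is the constant signal.

The *filter* with rate $\gamma\in(0,1]$ and the *gate* with direction $u$, $\|u\|_2\le1$, are

$$(F_\gamma f)(t)=\sum_{s\ge1}\gamma(1-\gamma)^{s-1}f(t-s),\qquad (X_uf)(t)=\langle u,x_t\rangle f(t).$$

Up to sign, $F_\gamma$ is convolution with the vector $\mu(1-\gamma)$ of [1].

A *link* is a finite sum $\sum_l\beta_lF_{\gamma_l}$. Its *weight* is $\sum_l|\beta_l|$.

A *word* of length $p$ is a signal $O_1\cdots O_p\mathbf 1$, where each $O_i$ is a filter or a gate. The set $\mathcal W_p$ is the absolutely convex hull of the words of length at most $p$.

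A *kernel* is a positive semidefinite $T\times T$ matrix. It is *given online* if its leading $t\times t$ block is available at time $t$. A *majorant* of a family of kernels is a kernel above each of them in the semidefinite order $\preceq$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Running times count exact real arithmetic operations, including roots.

### Description

In round $t$ the learner sees $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. The data may be chosen adaptively. Regret against a signal $y^*$ is

$$\mathrm{Regret}(T)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(y_t^*-y_t)^2 .$$

**Definition 1.** A *network* has finitely many units $a_i$, joined by links $W_{ij}$, and computes

$$a_i(t)=\sigma_i\Big(\langle u_i,x_t\rangle+\sum_j(W_{ij}a_j)(t)\Big),\qquad y^*=\sum_ic_ia_i .$$

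Links read only the strict past, so cycles are allowed. Let $\Gamma_{ij}$ be the weight of $W_{ij}$. For $R\ge2$, the network is *$R$-stable* if:

- (a) $\|u_i\|\le R$ for all $i$, and $\|c\|_1\le R$;
- (b) every row sum of $\sum_{k\ge0}\Gamma^k$ is at most $R$;
- (c) each $\sigma_i:\mathbb R\to\mathbb R$ is 1-Lipschitz, with $|\sigma_i(0)|\le R$;
- (d) each $\sigma_i$ extends holomorphically to $|\mathrm{Im}\,z|<1/R$, with $|\sigma_i'|\le R$ there.

Biases are absorbed into the $\sigma_i$. The identity, tanh, the sigmoid and softplus are admissible. Nothing is assumed about the rates or the number of units.

A link can be a whole symmetric LDS. If $0\preceq A\preceq I$, diagonalizing $A$ shows that convolution with $v^\top(I-A)A^{s-1}v'$ is a link of weight at most $\|v\|\|v'\|$. With identity activations, Definition 1 contains the predictors of $y_t-y_{t-1}$ used in [1], with zero initial state.

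For (1), add identity units that copy $h_{t-1}$. The resulting network is $R$-stable with

$$R=\max\{1+1/(1-w),\ \max_i\|B_i\|,\ \|c\|_1\}.$$

Stacks of symmetric LDS layers and nonlinear layers of bounded depth satisfy (b) with any bounded row sums of $\Gamma$, because $\Gamma$ is then nilpotent.

**The algorithm.** We will approximate each network to error $\varepsilon$ by words of length $p=O_R(\log(1/\varepsilon))$. Expanding every filter in the Hankel basis of [1] would give at least $(\log T)^{\Omega(p)}$ features. This is superpolynomial when $\varepsilon=T^{-c}$. We instead build a kernel adapted to the inputs as they arrive.

Let $G_{st}=\langle x_s,x_t\rangle$, let $(Sf)(t)=f(t-1)$, and let $J=\lceil\log_2 2T\rceil$. A *letter* is one of the following $J+3$ maps on kernels: the identity, the entrywise product $K\mapsto K\circ G$, or

$$\mathcal A_j(K)=\sum_{s\ge1}2^{-j}(1-2^{-j})^{s-1}S^sK(S^s)^\top,\qquad 0\le j\le J.$$

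Letters preserve $\preceq$, and take kernels given online to kernels given online. Lemma 4 below supplies an online majorant procedure and its loss factor $\Xi$.

**Algorithm 1: Online prediction with iterated filters**

1. Given $T$, set $m=\lceil(\log_2T)^{3/4}\rceil$, $L=\lfloor(\log_{10}T)/(4m)\rfloor$, $p=Lm$ and $\eta=T^{-7/8}$. Let $K^{(0)}=\mathbf 1\mathbf 1^\top$. Perform steps 2–4 in each round $t$.
2. Receive $x_t$. For $i=1,\dots,L$, extend $K^{(i)}$ by one row and column. To do so, run the procedure of Lemma 4 on the kernels $\mathcal L_1\cdots\mathcal L_m(K^{(i-1)})$, over all $m$-tuples of letters, with $\Lambda=5^mT(5^m\Xi)^{i-1}$.
3. With $K=2^pK^{(L)}$, compute $s_t=-\eta\sum_{r<t}g_rK_{rt}$. Predict the point $\hat y_t$ of $[-1,1]$ nearest to $s_t$.
4. Receive $y_t$ and set $g_t=2(\hat y_t-y_t)$.

**Theorem 1 (Main).** *Algorithm 1 uses $T^{4+o(1)}+O(nT^2)$ operations. For each $R\ge2$ there is $c(R)\ge\exp(-O(R^6))$ such that, on all data with $\|x_t\|\le1$ and $|y_t|\le1$, and against every $R$-stable network,*

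$$\mathrm{Regret}(T)\le O_R\big(T^{1-c(R)}\big).$$

*The algorithm does not know $R$. The bound is independent of the input dimension, the number of units, the dimensions of the links, and all rates.*

**Theorem 2 (Horizon-free dimension).** *For each $R\ge2$ there is $C'$ with the following property. For every $T$, every input sequence with $\|x_t\|\le1$, and every $\varepsilon\in(0,1/2]$, some subspace of $\mathbb R^T$ of dimension at most $\varepsilon^{-C'}$ is within distance $\varepsilon\sqrt T$ of the output of every $R$-stable network.*

Both results begin with a convex relaxation.

**Theorem 3 (Convex relaxation for stable networks).** *There are $C\ge2$ and $\zeta\in(0,1)$, depending only on $R$, such that for every $R$-stable network and every $p\ge0$, some $f\in C^{p+1}\mathcal W_p$ satisfies*

$$\max_t|y^*_t-f(t)|\le C\zeta^p .$$

*Both $C$ and $1/(1-\zeta)$ are at most $\exp(O(R^6))$.*

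#### From networks to words

The next lemma is a form of the shuffle identity for iterated integrals [13]. For normalized exponential filters its coefficients are probabilities, so multiplication costs nothing.

**Lemma 1.** *If $f\in\mathcal W_p$ and $g\in\mathcal W_q$, then $fg\in\mathcal W_{p+q}$.*

*Proof.* It suffices to treat two words, by induction on their total length. The claim is immediate if either word is $\mathbf 1$. If either begins with a gate, use $(X_uf)g=X_u(fg)$.

Otherwise the words are $F_\gamma f$ and $F_\beta g$. Put $\lambda=\gamma+\beta-\gamma\beta$. We have

$$(F_\gamma f)(t)=(1-\gamma)(F_\gamma f)(t-1)+\gamma f(t-1).$$

Multiplying this by the corresponding recursion for $F_\beta g$ gives

$$(F_\gamma f)(F_\beta g)=F_\lambda\Big[\tfrac{\gamma(1-\beta)}{\lambda}\,f\,F_\beta g+\tfrac{(1-\gamma)\beta}{\lambda}\,g\,F_\gamma f+\tfrac{\gamma\beta}{\lambda}\,fg\Big].$$

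The three coefficients sum to one. By induction, each product in the bracket lies in $\mathcal W_{p+q-1}$. ∎

*Proof of Theorem 3.* We use analytic continuation from a trivial instance, as in Barvinok's interpolation method [14]. Introduce a parameter $z$:

$$a_i^z=\sigma_i(zv_i^z),\qquad v_i^z(t)=\langle u_i,x_t\rangle+\sum_j(W_{ij}a_j^z)(t),\qquad y^z=\sum_ic_ia_i^z .$$

Let $\omega$ be the vector of row sums of $\sum_k\Gamma^k$. Then $1\le\omega_i\le R$ and $(\Gamma\omega)_i=\omega_i-1$.

*Step 1: holomorphy near $[0,1]$.* Filters do not increase the supremum norm. For $\xi\in[0,1]$, induction on time therefore gives

$$|v_i^\xi(t)|\le R+2R(\omega_i-1)\le2R^2,\qquad |a_i^\xi(t)|\le2R\omega_i .$$

Set $\kappa=1/(4R^4)$ and $\delta=\kappa/(6R^2)$, and let $|z-\xi|<\delta$. We claim that $a_i^z(t)$ is defined and

$$|a_i^z(t)-a_i^\xi(t)|\le\kappa\omega_i .$$

If this holds before time $t$, then

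$$\Delta:=|zv_i^z(t)-\xi v_i^\xi(t)|\le(1+\delta)\kappa(\omega_i-1)+2R^2\delta\le\kappa(\omega_i-\tfrac12).$$

In particular $\Delta\le\kappa R<1/R$, so the argument of $\sigma_i$ stays in the strip. By (c), (d) and the Schwarz lemma, $|\sigma_i'|\le1+2R^2\Delta$ within distance $\Delta$ of a real point. Hence

$$|a_i^z(t)-a_i^\xi(t)|\le\Delta+2R^2\Delta^2\le\kappa(\omega_i-\tfrac12)+2R^4\kappa^2=\kappa\omega_i .$$

This proves the claim. Each $y^z(t)$ is thus holomorphic, and bounded by $3R^3$, on the open $\delta$-neighborhood $U$ of $[0,1]$.

*Step 2: Taylor coefficients.* Define $M(z)=\sum_kM_kz^k$ by the formal identity

$$M(z)=R+\sum_{r\ge1}\big(R^2z(1+M(z))\big)^r .$$

We show by induction that $[z^k]a_i^z\in M_k\mathcal W_k$. This is clear for $k=0$. If it holds for all $l<k$, then for those $l$,

$$[z^{l+1}](zv_i^z)\in R(1_{l=0}+M_l)\mathcal W_{l+1}.$$

By Cauchy's estimate, the $r$-th Taylor coefficient of $\sigma_i$ has modulus at most $R^r$ for $r\ge1$. Substitution and Lemma 1 complete the induction.

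At $z_0=1/(6R^3)$ we have $R^2z_0(R+2)\le1/2$. By induction, every partial sum of $M(z_0)$ is then at most $R+1$. Consequently

$$[z^k]y^z\in2R^2(6R^3)^k\,\mathcal W_k. \tag{2}$$

*Step 3: continuation.* Let $\psi$ map the unit disc conformally onto $U$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry its coefficients are real, and $\zeta=\psi^{-1}(1)$ lies in $(0,1)$. The hyperbolic density of $U$ is at most $2/\delta$ along $[0,1]$, so $1-\zeta\ge e^{-2/\delta}$.

Write $y^{\psi(w)}=\sum_kb_kw^k$ and take $f=\sum_{k\le p}b_k\zeta^k$. Since $|b_k(t)|\le3R^3$, the error is at most $3R^3\zeta^p/(1-\zeta)$. Also,

$$b_k=\sum_{l\le k}\big([w^k]\psi^l\big)\,[z^l]y^z,\qquad \big|[w^k]\psi^l\big|\le2^l .$$

By (2), $f\in2R^2(p+1)^2(12R^3)^p\,\mathcal W_p$. ∎

#### From words to one kernel

For a kernel $K$, the set $\{f:ff^\top\preceq K\}$ is the image of the unit ball under $K^{1/2}$. In particular it is absolutely convex.

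**Lemma 2.** *For every word $f$ of length at most $p$, there are letters with $ff^\top\preceq2^p\mathcal L_1\cdots\mathcal L_p(\mathbf 1\mathbf 1^\top)$.*

*Proof.* Suppose $ff^\top\preceq K$. The signal $\xi(t)=\langle u,x_t\rangle$ satisfies $\xi\xi^\top\preceq G$. The Schur product theorem gives $(X_uf)(X_uf)^\top\preceq K\circ G$. For a filter, Cauchy–Schwarz gives

$$(F_\gamma f)(F_\gamma f)^\top\preceq\sum_{s\ge1}\gamma(1-\gamma)^{s-1}S^sK(S^s)^\top\preceq2\mathcal A_j(K).$$

In the last step choose $j\le J$ with $2^{-j}\le\gamma<2^{1-j}$. If $\gamma<2^{-J}$, take $j=J$ and use $(1-2^{-J})^{s-1}\ge1/2$ for $s\le T$. Now induct on the length, padding with identity letters. ∎

Adding the $J+3$ images of a kernel could cost a factor $\log T$ per letter. The next lemma reduces this to a constant. It is a special case of the noncommutative maximal inequalities of Junge and Xu [15] and Mei [16]. We give a direct proof by the classical Kolmogorov–Seliverstov–Plessner argument.

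**Lemma 3.** *For every kernel $K$ and every $m$, the kernels $\mathcal L_1\cdots\mathcal L_m(K)$ have a majorant of Frobenius norm at most $5^m\|K\|_F$.*

*Proof.* Since letters preserve order, it suffices to take $m=1$.

Let $Y$ minimize $\frac12\|Y\|_F^2$ subject to $Y\succeq\mathcal A_j(K)$ for all $j$. This program is strictly feasible. Its optimality conditions give matrices $B_j\succeq0$ with

$$Y=\sum_jB_j,\qquad \|Y\|_F^2=\sum_j\langle B_j,\mathcal A_j(K)\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product.

Pad these matrices with zeros, so that they act on $\ell_2(\mathbb Z)$. Conjugation by the bilateral shift is a unitary map $\mathcal U$ on Hilbert–Schmidt operators. Put $\bar{\mathcal A}_j=\mathbb E\,\mathcal U^{\nu_j}$, where $\nu_j\ge1$ is geometric with parameter $2^{-j}$. With $V=\sum_j\bar{\mathcal A}_j^*B_j$, we get

$$\|Y\|_F^2=\langle V,K\rangle\le\|V\|_F\|K\|_F. \tag{3}$$

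By memorylessness of independent geometric variables, $\bar{\mathcal A}_i\bar{\mathcal A}_j^*$ is a convex combination of $\bar{\mathcal A}_i$, $\bar{\mathcal A}_j^*$ and the identity. All three preserve positivity, and inner products of positive operators are nonnegative. Thus

$$\|V\|_F^2\le\sum_{i,j}\big\langle B_i,(\bar{\mathcal A}_i+\bar{\mathcal A}_j^*+\mathrm{Id})B_j\big\rangle=2\langle V,Y\rangle+\|Y\|_F^2 .$$

Hence $\|V\|_F\le(1+\sqrt2)\|Y\|_F$, and (3) gives $\|Y\|_F\le(1+\sqrt2)\|K\|_F$. Since $|G_{st}|\le1$, the majorant $Y+K+K\circ G$ has norm at most $5\|K\|_F$. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, there is a kernel $K$ with $\|K\|_F\le10^pT$ and $ff^\top\preceq K$ for all $f\in\mathcal W_p$. Its $(D+1)$-st eigenvalue is at most $10^pT/\sqrt D$.

Choose $p=O_R(\log(1/\varepsilon))$ with $C\zeta^p\le\varepsilon/2$. The approximant in Theorem 3 has squared distance at most $C^{2p+2}10^pT/\sqrt D$ from the top $D$ eigenvectors' span. This is at most $\varepsilon^2T/4$ for some $D\le\varepsilon^{-C'}$. If $D\ge T$, use all of $\mathbb R^T$. ∎

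#### The regret bound

The majorant in Lemma 3 depends on future inputs. The following lemma, proved in the next subsection, removes that dependence.

**Lemma 4 (Online majorant).** *Let $N$ kernels be given online, together with a number $\Lambda>0$. Suppose they have a majorant of Frobenius norm at most $\Lambda$. Put*

$$q=\lceil\sqrt{\log_2T}\rceil,\qquad P=50\log_2((N+1)T),\qquad \Xi=(q+1)^2P^{2q+2}T^{1/(2q)} .$$

*A deterministic procedure outputs, online, a majorant of Frobenius norm at most $\Xi\Lambda$. It uses $NT^4\,\mathrm{polylog}(NT)$ operations.*

The factor $\Xi$ is too large to pay for each letter. It depends only weakly on $N$, however, so Algorithm 1 pays it once for every $m$ letters.

*Proof of Theorem 1.* The algorithm is deterministic, so we may fix the data sequence. Each call to Lemma 4 has $N=(J+3)^m=T^{o(1)}$. This gives the running time, and also

$$\log\Xi=O(\sqrt{\log T}\,\log\log T).$$

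Since $L=O((\log T)^{1/4})$, we have $\Xi^L=T^{o(1)}$.

By induction and Lemma 3, each call satisfies its hypothesis and $\|K^{(i)}\|_F\le T(5^m\Xi)^i$. As $10^p\le T^{1/4}$,

$$\mathrm{tr}\,K\le\sqrt T\,\|K\|_F\le T^{3/2}10^p\,\Xi^L\le T^{7/4+o(1)}.$$

By Lemma 2, $ff^\top\preceq K$ for every $f\in\mathcal W_p$.

Apply Theorem 3 with length $p'=\lfloor\ln T/(32\ln C)\rfloor$, which is at most $p$ for large $T$. Let $\phi_t$ be row $t$ of $K^{1/2}$. We obtain a vector $w$ with

$$\|w\|\le CT^{1/32},\qquad |y_t^*-\langle w,\phi_t\rangle|\le C\zeta^{p'}\quad\text{for all }t.$$

Convexity bounds the regret by $\sum_tg_t(\hat y_t-y_t^*)$. Clipping ensures $g_t\hat y_t\le g_ts_t$, and $|g_t|\le4$. Moreover $s_t=\langle w_t,\phi_t\rangle$ for the gradient iterates $w_1=0$, $w_{t+1}=w_t-\eta g_t\phi_t$. Telescoping $\|w_t-w\|^2$ as in [17] gives

$$\mathrm{Regret}(T)\le\frac{\|w\|^2}{2\eta}+8\eta\,\mathrm{tr}\,K+4CT\zeta^{p'}=O_R(T^{1-c}),$$

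with $c=\min\{1/16,\ \ln(1/\zeta)/(32\ln C)\}$. Bounded values of $T$ are absorbed in the constant. ∎

#### Constructing the majorant online

We first construct one causal linear map that nearly reproduces every member of a family. The log-determinant potential is familiar from online row sampling [18]. Raising the weights of poorly served members follows the idea of online covering [19].

**Lemma 5 (Online reproducing map).** *Let $Z_1,\dots,Z_N$ be $T\times T$ matrices with $\|Z_\theta\|\le T$, whose $t$-th rows are revealed at time $t$. Let $1\le D\le T$. Suppose an unknown orthogonal projection $\Pi$ of rank at most $D$ satisfies $\|(I-\Pi)Z_\theta\|\le1$ for all $\theta$.*

*Then one can output a lower triangular matrix $H$, with row $t$ produced at time $t$, such that*

$$\|(I-H)Z_\theta\|\le50\log_2(NT)\quad\text{for all }\theta,\qquad \|H\|_F^2\le50D\log_2(NT).$$

*The procedure is deterministic and uses $NT^4\,\mathrm{polylog}(NT)$ operations.*

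*Proof.* Maintain positive definite weights $\rho_\theta$, initially $I/(NT)$. Define

$$Q=I+\sum_\theta Z_\theta\rho_\theta Z_\theta^\top,\qquad \tau=\sum_\theta\mathrm{tr}\,\rho_\theta,\qquad \Psi_t(\rho)=\ln\det Q_t,$$

where $Q_t$ is the leading $t\times t$ block and $\Psi_0=0$. The potential $\Psi_t(\rho)$ is nondecreasing in the weights. It is also nondecreasing in $t$, because $Q\succeq I$.

Let $k_0=\lceil\log_4(4NT^5)\rceil$ and $\lambda_k=4^k/(NT)$, and put

$$\varphi(\lambda)=\sum_{k=0}^{k_0}\frac{\sqrt{\lambda_k}}{\lambda+\lambda_k}.$$

Keeping a term with $\lambda_k\in[\lambda/2,2\lambda]$ shows that

$$\varphi(\lambda)^{-2}\le\tfrac92\lambda\qquad\text{for }1/(NT)\le\lambda\le4T^4. \tag{4}$$

In round $t$, do the following.

1. Compute $v=Q_t^{-1}e_t$, padded with zeros, and $r_\theta=Z_\theta^\top v$ for all $\theta$.
2. If some $\|r_\theta\|>3$, add $r_\theta r_\theta^\top/\|r_\theta\|^4$ to that $\rho_\theta$ and return to step 1.
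3. Output $(e_t-v)^\top$ as row $t$ of $H$.
4. For every $\theta$, add $w_\theta w_\theta^\top$ to $\rho_\theta$, where $w_\theta=\frac15\varphi(\rho_\theta)^{-1}r_\theta$.

*The potential.* Apply Fischer's determinant inequality to the range of $\Pi$ and its complement. For any weights this gives

$$\Psi_t(\rho)\le\Psi_T(\rho)\le D\ln(1+T^2\tau)+\tau. \tag{5}$$

We will maintain, throughout round $t$, the invariant

$$\tau\le1+\tfrac12\Psi_t(\rho). \tag{6}$$

Together, (5) and (6) give $\tau\le2+D\ln(1+T^2\tau)\le2+T^2\sqrt\tau$. Hence, whenever (6) holds,

$$\tau\le4T^4,\qquad \Psi_t(\rho)\le2+2D\ln(1+4T^6)\le21D\ln T. \tag{7}$$

An update in step 2 raises $\tau$ by at most $1/9$. To find its effect on $\Psi_t$, let $b$ consist of the first $t$ entries of $Z_\theta r_\theta/\|r_\theta\|^2$. The update adds $bb^\top$ to $Q_t$. We have $v^\top b=1$ and $v^\top Q_tv=v(t)\le1$, so $b^\top Q_t^{-1}b\ge1$ by Cauchy–Schwarz. Thus $\Psi_t$ rises by at least $\ln2$. Step 2 therefore preserves (6), and by (7) it makes $O(D\log T)$ updates in the whole run.

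Let $\rho^-$ denote the weights at the start of round $t$, and $\rho$ the weights at step 3. Put $\Delta_t=\Psi_t(\rho)-\Psi_{t-1}(\rho^-)$. The step 2 updates of this round raise $\tau$ by at most $\Delta_t/4$ in total. At step 3,

$$v(t)=v^\top Q_tv=\|v\|^2+\sum_\theta r_\theta^\top\rho_\theta r_\theta,\qquad v(t)=\frac{\det Q_{t-1}}{\det Q_t}.$$

It follows that

$$\|e_t-v\|^2+\sum_\theta r_\theta^\top\rho_\theta r_\theta=1-v(t)\le-\ln v(t)\le\Delta_t. \tag{8}$$

By (7), inequality (4) applies to the spectrum of each $\rho_\theta$. So $\|w_\theta\|^2\le\frac9{50}r_\theta^\top\rho_\theta r_\theta$, and step 4 raises $\tau$ by at most $\Delta_t/4$. The total increase in the round is at most $\Delta_t/2$, which proves (6).

The weights only increase, so $\sum_t\Delta_t$ is at most the final potential. Summing (8) gives $\|H\|_F^2\le21D\ln T$.

*The residual.* Fix $\theta$. Write $\rho_t,r_t,w_t$ for its values just before the step 4 update of round $t$. Row $t$ of $(I-H)Z_\theta$ is $r_t^\top$, and

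$$r_t=5\sum_{k=0}^{k_0}z_{t,k},\qquad z_{t,k}=\sqrt{\lambda_k}\,(\rho_t+\lambda_kI)^{-1}w_t .$$

By (4), $w_t^\top\rho_t^{-1}w_t\le\frac9{50}\|r_t\|^2\le2$. The Sherman–Morrison formula then gives

$$z_{t,k}z_{t,k}^\top\preceq3\lambda_k\big[(\rho_t+\lambda_kI)^{-1}-(\rho_t+w_tw_t^\top+\lambda_kI)^{-1}\big].$$

Since $\rho_{t+1}\succeq\rho_t+w_tw_t^\top$, summing over $t$ gives $\sum_tz_{t,k}z_{t,k}^\top\preceq3I$. The triangle inequality over $k$ yields

$$\|(I-H)Z_\theta\|\le5\sqrt3\,(k_0+1)\le50\log_2(NT).$$

Finally, the procedure performs $O(T\log T)$ steps, each costing $O(Nk_0T^3)$ operations. ∎

*Proof of Lemma 4.* Rescale so that $\Lambda=1$, and let $K^*$ be the promised majorant. Cholesky factorization, with a zero column at each zero pivot, writes the given kernels online as $Z_\theta Z_\theta^\top$. Put $\varepsilon_\ell=T^{-\ell/(4q)}$.

We construct lower triangular matrices $H_1,\dots,H_q$. With $E_0=I$ and $E_\ell=(I-H_\ell)E_{\ell-1}$, they will satisfy

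$$\|I-H_\ell\|\le P,\qquad \|H_\ell\|_F^2\le P\varepsilon_\ell^{-4},\qquad \|E_\ell Z_\theta\|\le P^\ell\varepsilon_\ell. \tag{9}$$

The last inequality holds for $\ell=0$. At stage $\ell$, apply Lemma 5 to $N+1$ matrices: the identity, and the matrices

$$E_{\ell-1}Z_\theta\big/\big(P^{\ell-1}\varepsilon_\ell\big).$$

Their rows are available online, and their norms are at most $T$.

To check the remaining hypothesis, let $\Pi_\ell$ be the spectral projection of $K^*$ for eigenvalues above $\varepsilon_\ell^2$. Its rank is at most $\varepsilon_\ell^{-4}$, and $\|(I-\Pi_\ell)Z_\theta\|\le\varepsilon_\ell$. Since $\|E_{\ell-1}\|\le P^{\ell-1}$, the projection onto the range of $E_{\ell-1}\Pi_\ell$ has the required property. Lemma 5 now gives (9).

We have $Z_\theta=\sum_{\ell=1}^qH_\ell E_{\ell-1}Z_\theta+E_qZ_\theta$. By Cauchy–Schwarz and (9), every $Z_\theta Z_\theta^\top$ lies below

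$$(q+1)P^{2q}\Big[\sum_{\ell=1}^q\varepsilon_{\ell-1}^2H_\ell H_\ell^\top+\varepsilon_q^2I\Big].$$

This kernel is available online. Its Frobenius norm is at most $\Xi$, because $\|\varepsilon_q^2I\|_F=1$ and

$$\|H_\ell H_\ell^\top\|_F\le\|H_\ell\|\,\|H_\ell\|_F\le P^2\varepsilon_\ell^{-2}.\qquad∎$$

#### Other activations and losses

**Corollary 1 (ReLU networks).** *For each $R$, Algorithm 1 has regret $o(T)$, uniformly over the data and over all networks satisfying only (a)–(c).*

*Proof.* Convolve each activation with a Gaussian of standard deviation $\varepsilon\le1$. The result is entire, 1-Lipschitz on the real line, and within $\varepsilon$ of the original. Its derivative is bounded by $e^{1/2}$ on $|\mathrm{Im}\,z|<\varepsilon$. The smoothed network is therefore $\max\{R+1,1/\varepsilon\}$-stable.

By induction on time, unit $i$ changes by at most $\varepsilon\omega_i$. The outputs are $O_R(1)$, so the total loss changes by $O_R(\varepsilon T)$. Apply Theorem 1, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

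The proof of Theorem 1 also covers the language-modeling objective proposed in [1]. Suppose each of $V$ logits is the output of an $R$-stable network, whose inputs are fixed token embeddings in the unit ball. Run one unclipped copy of steps 3–4 per logit, with $g_t$ the corresponding partial derivative of the cross-entropy. The loss is convex and these derivatives are bounded by one. Summing the linearized bounds gives log-loss regret $O_R(VT^{1-c})$.

#### The roles of iteration and symmetry

**Proposition 1.** *Let $n=1$ and $k\le T/2-1$. There is a 2-stable network such that every function of $k$ fixed linear measurements of $x\in[-1,1]^T$ misses $y_T^*$ by at least $1/24$ on some input.*

*Proof.* Take $y^*=F_{1/T}(1-\cos x)$. Intersect the cube with the null space of the measurements. An extreme point of this set has at least $T-k$ coordinates equal to $\pm1$. On that input,

$$y_T^*\ge\frac{T-k-1}{eT}(1-\cos1)>\frac1{12}.$$

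The zero input has the same measurements and output zero. ∎

In *$k$-sparse noisy parity*, one receives uniform vectors in $\{\pm1\}^N$ with labels. The task is to distinguish independent uniform labels from a parity of $k$ unknown coordinates, flipped with probability $1/4$. For fixed $k$, the known algorithms take time $N^{\Omega(k)}$; see [20].

**Proposition 2.** *Allow pure delays $S^s$ as additional links of weight one. Suppose a polynomial-time learner has regret $O(T^{1-c})$ against the resulting 2-stable networks, for some $c>0$. Then $k$-sparse noisy parity is solvable in time $O_k(N^{O(1)})$, with an exponent independent of $k$.*

*Proof.* Present each example $z$ as the inputs $(z_1,0),\dots,(z_N,0),(0,1)$. The response is its label in the last of these rounds and zero in the others.

Let $\xi_0$ be the second coordinate of the current input. Let $\xi_1,\dots,\xi_k$ be the first coordinate at the delays that select the hidden parity in the last round. For uniform signs $s_0,\dots,s_k$,

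$$\mathbb E_s\Big[\prod_js_j\cdot\exp\Big(\frac{i}{k+1}\sum_js_j\xi_j\Big)\Big]=i^{k+1}\prod_j\sin\frac{\xi_j}{k+1}.$$

So a 2-stable network with one identity unit and $2^{k+1}$ sine or cosine units computes the product of sines. Its output is zero in unlabeled rounds. In labeled rounds it is $\beta$ times the parity, where $\beta=\sin^{k+1}(1/(k+1))\le1/2$.

Over $M$ parity examples, its expected loss is $M(1-\beta+\beta^2)\le M(1-\beta/2)$. With independent labels, every learner has expected loss at least $M$. For a sufficiently large $M=O_k(N^{1/c})$, the assumed regret is at most $\beta M/8$. Clip the learner's predictions to $[-1,1]$. By Azuma's inequality, comparing its loss with $M(1-\beta/4)$ then distinguishes the two cases. ∎

Theorem 1 is an asymptotic result. Its exponent is small, and for linear systems the algorithm of [1] has better regret and running time. We do not know the best exponent, or whether a spectral-norm condition on the weights can replace (b).

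## REFERENCES

1. E. Hazan, K. Singh, C. Zhang. Dynamic learning system. US Patent 11,138,513 B2, 2021. See also: Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
2. E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Spectral filtering for general linear dynamical systems. arXiv:1802.03981.
3. A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390.
4. Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.
5. E. Dogariu, A. Brahmbhatt, E. Hazan. Universal learning of nonlinear dynamics. Preprint, 2025.
6. L. Galanti, D. Shah, S. Fortgang, E. Hazan. Spectral distillation: From nonlinear dynamics to linear state-space models. arXiv:2608.05416.
7. S. Boyd, L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Trans. Circuits Syst., 1985.
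8. J. Miller, M. Hardt. Stable recurrent models. ICLR, 2019.
9. A. Fermanian, P. Marion, J.-P. Vert, G. Biau. Framing RNN as a kernel method: A neural ODE approach. NeurIPS, 2021.
10. Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS, 2019.
11. S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
12. Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML, 2016.
13. M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. Bull. Soc. Math. France, 1981.
14. A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
15. M. Junge, Q. Xu. Noncommutative maximal ergodic theorems. J. Amer. Math. Soc., 2007.
16. T. Mei. Operator valued Hardy spaces. Mem. Amer. Math. Soc., 2007.
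17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
18. M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
19. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. STOC, 2003.
20. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.

**What is proved:**

1. On arbitrary bounded data, one deterministic algorithm using polynomially many real arithmetic operations has regret $O_R(T^{1-c(R)})$ against every $R$-stable network, whatever its width and time constants.
2. The same algorithm has regret $o(T)$ for each fixed $R$ when the analyticity condition (d) is dropped.
3. For each bounded input sequence of any length, the outputs of all $R$-stable networks lie within root-mean-square distance $\varepsilon\le1/2$ of a subspace of dimension $\varepsilon^{-O_R(1)}$.
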